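# Global acceleration of noise-free sampling with a self-consistent regularized Wasserstein proximal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-free samplers replace Brownian motion by an estimated score, and momentum is added to them in the hope of a Nesterov speed-up. The accelerated regularized Wasserstein proximal (ARWP) method of Tan, Osher and Li was analyzed for Gaussian densities and Gaussian targets. We prove global acceleration for a variant of ARWP whose normalizing constants are determined by the particles themselves. The result holds in discrete time, for finitely many particles, and for every target with an $L$-Lipschitz score that satisfies a log-Sobolev inequality with constant $\alpha$. The KL divergence from the particles' kernel density estimate to the target decays exponentially to an explicit error floor, uniformly in time. For log-concave targets, the iteration count depends on $\kappa=L/\alpha$ only through $\sqrt\kappa$ and logarithms. The regularized free energy is far from convex, but it violates the inequality needed for acceleration only where particles cluster. Clusters expand phase volume, so a randomly initialized system rarely contains them.

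## 1. Introduction

Let $\pi=e^{-V}$ be a probability density on $\mathbb R^d$, accessed through $\nabla V$. The analogue of the damped second-order dynamics of convex optimization is the accelerated information gradient flow

$$\dot X=P,\qquad \dot P=-aP-\nabla V(X)-\nabla\log\rho_t(X),\tag{1}$$

where $\rho_t$ is the density of $X$. If $V$ is $\alpha$-strongly convex, sufficiently regular solutions converge to $\pi$ at a rate of order $\sqrt\alpha$, compared with $\alpha$ for the overdamped Langevin equation [1, 2, 3]. Discrete accelerated schemes in Wasserstein space are also known. Those of [4] do not cover the entropy, and those of [5] require exact proximal steps for it.

To run (1) on $N$ particles, one must estimate the score from a sum of Dirac masses. Tan, Osher and Li [6] use the regularized Wasserstein proximal operator of [7], which gives a softmax interaction with a bandwidth parameter $T$. Their ARWP method performs well on non-Gaussian examples. Its theory treats Gaussian densities and quadratic $V$, and the discrete-time result is a linearized contraction factor $1-O(1/\kappa)$.

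Guarantees beyond this case are limited even without momentum. The KL bound of [8] for the first-order method concerns densities, and assumes bounds on the iterates. Finite-particle results for Stein variational gradient descent and its regularization [9, 10] concern first-order dynamics. Those for kernel density scores [11] are time-averaged and conditional on regularity along the trajectory.

The question behind [6] is whether the acceleration of (1) survives in an actual particle algorithm. The obstacle is that regularization destroys displacement convexity. If all particles sit at a minimizer of $V$, they never move, and the interaction has negative curvature of order $1/T$ there. The Lyapunov arguments for (1) therefore fail, and a Grönwall comparison with a mean-field equation loses factors that are exponential in $T^{-1/2}$.

We answer the question positively for a modification of ARWP. For log-concave $\pi$, it reaches KL accuracy $\varepsilon$ from a cold start in

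$$\widetilde O\big(\sqrt\kappa\,d^2/\varepsilon+d^4/\varepsilon^2\big)$$

iterations, and keeps this accuracy afterwards. Nothing is assumed about the iterates. The number of particles is exponential in $d$, which is unavoidable for a narrow kernel estimate. To our knowledge, this is the first global accelerated guarantee for a noise-free sampler with finitely many particles and non-Gaussian targets.

### 1.1. Contributions

- Section 2 replaces the normalizing constants of ARWP by self-consistent ones. The softmax force becomes the gradient of an energy that dominates the KL divergence. We bound the trace of its Hessian by a negative multiple of a Fisher information, up to lower-order terms.
- Section 3 gives the algorithm. Its only randomness is the initialization and one scalar step length per iteration, shared by all particles.
- Section 4 proves the accelerated rate under a log-Sobolev inequality, allowing multimodal targets. It also shows that the factor $\sqrt\kappa$ is optimal among such schemes.

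Every statement that is only sketched in the main text is proved in full in the appendix.

## 2. Self-Consistent Regularized Wasserstein Proximal

Write $\gamma_t$ for the density of $\mathcal N(0,t\,\mathrm{Id})$, $H(q)=\int q\log q$, and $F(q)=\mathrm D_{\rm KL}(q\|\pi)$. The letter $C$ denotes universal constants. The following is assumed throughout.

**Assumption 1.** $V\in\mathcal C^2(\mathbb R^d)$ and $-K\,\mathrm{Id}\preceq\nabla^2V\preceq L\,\mathrm{Id}$, where $0\le K\le L$. Moreover, for some $\alpha>0$ and all positive, locally Lipschitz densities $q$,

$$F(q)\le\frac1{2\alpha}\int|\nabla\log(q/\pi)|^2q .$$

We set $\kappa=L/\alpha$ and $\chi=1+K/\alpha$, so that $\chi=1$ for log-concave targets. Standard consequences are $\mathrm{Cov}(\pi)\preceq\alpha^{-1}\mathrm{Id}$, $\alpha\le L$, and $\mathcal W_2^2(q,\pi)\le2F(q)/\alpha$ [12].

A configuration $\mathbf x=(x_1,\dots,x_N)$ has empirical measure $\rho=\rho_{\mathbf x}$. We assume $N\ge3$, and give configurations the inner product $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_ix_i\cdot y_i$ and the corresponding norm $\|\cdot\|$.

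The regularized Wasserstein proximal has the kernel formula [7]

$$\operatorname{WProx}_{T,V}\rho=e^{-V/2}\,\gamma_{2T}*(\rho/\mathcal Z),\qquad \mathcal Z=\gamma_{2T}*e^{-V/2}.$$

Using its score in (1) gives the ARWP force on particle $i$:

$$-\frac12\nabla V(x_i)+\frac1{2T}\sum_j\operatorname{softmax}(W_{i,\cdot})_j\,(x_i-x_j),\qquad W_{ij}=-\frac{|x_i-x_j|^2}{4T}-\log\mathcal Z(x_j).\tag{2}$$

In [6], the constants $\mathcal Z(x_j)$ are approximated by Monte Carlo integration or by Laplace's method. We keep (2) and choose the constants differently.

**Definition 1.** The *self-consistent normalizing constants* of $\mathbf x$ are the positive numbers solving

$$Z_i=\frac1N\sum_j\frac{\gamma_{2T}(x_i-x_j)}{Z_j},\qquad i=1,\dots,N.\tag{3}$$

We associate with them

$$\mathsf A_{ij}=\frac{\gamma_{2T}(x_i-x_j)}{NZ_iZ_j},\qquad \psi=\frac1N\sum_j\frac{\gamma_T(\cdot-x_j)}{Z_j},\qquad u=\psi^2,$$

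$$S(\mathbf x)=\frac2N\sum_i\log Z_i,\qquad I(\mathbf x)=\int|\nabla\log u|^2u .$$

The matrix $\mathsf A$ is the softmax matrix in (2), with $Z_j$ in place of $\mathcal Z(x_j)$. It is symmetric and doubly stochastic. Since $Z_i=\gamma_T*\psi(x_i)$, the function $u$ is a probability density satisfying

$$\operatorname{WProx}_{T/2,\,-\log u}\rho=u.$$

Thus $u$ is a regularized proximal of the particles with respect to its own potential.

Equation (3) is the symmetric Sinkhorn scaling. The functional $S$ is essentially the Sinkhorn negentropy of [13], and $u$ is the midpoint of the Schrödinger bridge from $\rho$ to itself. The use of $\mathsf A$ to estimate a score is due to [14, 15].

Define the energy and force field

$$U(\mathbf x)=\frac1N\sum_iV(x_i)+S(\mathbf x)+\frac{LdT}2,\qquad g_i(\mathbf x)=\nabla V(x_i)-\frac1T\sum_j\mathsf A_{ij}(x_i-x_j).$$

The modified force (2) is $-g/2$. We absorb the factor $1/2$ into the unit of time.

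**Lemma 1.**

(a) The $Z_i$ exist, are unique, and are smooth in $\mathbf x$. The field $g$ is the gradient of $U$ with respect to $\langle\cdot,\cdot\rangle$.

(b) $H(\rho*\gamma_T)\le S\le\log\gamma_{2T}(0)$. In particular, $0\le F(\rho*\gamma_T)\le U$.

(c) For $r>0$, $\;S\le H(\rho*\gamma_{r^2})+\frac{r^2}2I+\frac{dT}{2r^2}$.

**Lemma 2.** Let $\mathsf H$ be the Euclidean Hessian of $NS$ on $\mathbb R^{Nd}$, and let $\vartheta=\frac1N\operatorname{Tr}\mathsf A$. Then:

(a) $-\frac2T\mathrm{Id}\preceq\mathsf H\preceq\frac{4\log N}T\mathrm{Id}$.

(b) $\frac1N\operatorname{Tr}\mathsf H\le-\frac12I+\frac{d\vartheta}T$.

(c) $\frac1N\operatorname{Tr}(\mathsf H^2)\le\frac{\log N}T\big(7I+\frac{8d\vartheta}T\big)$.

(d) $\vartheta\le9(1+m/T)N^{-2/(d+2)}$, where $m=m(\mathbf x)=\frac1N\sum_i|x_i-\bar x|^2$ and $\bar x$ is the mean of $\pi$.

Both lemmas are proved in Appendix A. The quantity $TI$ measures clustering at the kernel scale. It is at most $2d$, with equality when all particles coincide.

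**Remark 1.** The interaction in (2) is in general not a gradient, even for constant $\mathcal Z$. The components of a translation-invariant gradient field have a constant sum. For three particles $(0,0,t)$ on a line, the softmax forces sum to zero only at $t=0$.

## 3. Self-Consistent ARWP Method

Fix $T\in(0,1/L]$, and choose the damping and step-size

$$a=4\sqrt{\alpha+K},\qquad\eta=\sqrt{\frac T{128\log N}} .$$

**Algorithm 1.** Pick any $x_\circ\in\mathbb R^d$. Draw the components of $\mathbf x_0$ from $\mathcal N(x_\circ,L^{-1}\mathrm{Id})$ and those of $\mathbf p_0$ from $\mathcal N(0,\mathrm{Id})$, all independently. For $k=0,1,\dots$, draw an independent scalar $\xi_k\sim\mathrm{Exp}(1)$ and set

$$\mathbf y_k=\mathbf x_k+\eta\xi_k\mathbf p_k,\qquad
\mathbf p_{k+1}=\frac{\mathbf p_k-\eta\,g(\mathbf y_k)}{1+a\eta},\qquad
\mathbf x_{k+1}=\mathbf y_k-2\eta^2g(\mathbf y_k).\tag{4}$$

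Compared with the symplectic Euler scheme of [6], the update has a Nesterov-type gradient correction $-2\eta^2g$ and a random step length. Exponential step lengths are borrowed from continuized acceleration [16], whose use without convexity appears in [17]. They do not create diffusion: a configuration at rest with $g=0$ stays fixed.

### 3.1. Computational Considerations

An iteration needs one evaluation of $\nabla V$ per particle and one solution of (3). The latter is an $N\times N$ matrix scaling problem that does not involve $V$. We assume that it is solved exactly.

Some spread in the initial data is necessary, since particles with equal positions and momenta never separate. We use the Gaussian initialization only through its energy, its entropy and the finiteness of its moments.

## 4. Convergence for General Potentials

Define

$$E_0=V(x_\circ)-\inf V+d\Big(2+\log\frac1{\alpha T}\Big),\qquad\ell_0=1+\log\frac{E_0}{\alpha T},$$

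$$\delta=LT+\sqrt{(\alpha+K)T\log N}+\frac{E_0}{\alpha T}N^{-2/(d+2)}.$$

**Theorem 1.** Suppose that Assumption 1 holds and $\delta\le1/(16d\ell_0^2)$. For every $k\ge0$, Algorithm 1 satisfies

$$\mathbb E\,\mathrm D_{\rm KL}(\rho_{\mathbf x_k}*\gamma_T\,\|\,\pi)\le B_k:=2E_0\exp\Big(-\frac{\alpha\,k\eta}{200\sqrt{\alpha+K}}\Big)+C\chi\,\ell_0^2\,d^{3/2}\sqrt\delta .\tag{5}$$

For $b\in(0,1)$, with probability at least $1-b$, the divergence is at most $B_k/b$ at all iterations $j\ge k$ simultaneously. Almost surely, $\mathbf p_k\to0$ and $g(\mathbf y_k)\to0$.

The theorem also controls the particles themselves, because $\mathcal W_2(\rho,\pi)\le\sqrt{2F(\rho*\gamma_T)/\alpha}+\sqrt{dT}$.

**Corollary 1.** For $\varepsilon\in(0,1)$, there are $T$ and $N$, with $\log N=\widetilde O(d)$, such that $B_k\le\varepsilon$ after

$$k=\widetilde O\Big(\frac{\chi^{3/2}d^2\sqrt\kappa}\varepsilon+\frac{\chi^3d^4}{\varepsilon^2}\Big)$$

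iterations. Here $\widetilde O$ hides universal constants and powers of $l=\log\big(e\kappa d(1+V(x_\circ)-\inf V)/\varepsilon\big)$.

The proof has three parts.

- Section 4.1 shows that the energy decreases in expectation, and that clustering is small on average in time.
- Section 4.2 shows that the force points towards an exact Wasserstein proximal of the smoothed particles, up to an error controlled by clustering.
- Section 4.3 combines these facts in a Lyapunov function.

### 4.1. Energy and Phase Volume

Write $g_k=g(\mathbf y_k)$ and $\mathcal H_k=U(\mathbf x_k)+\frac12\|\mathbf p_k\|^2$. Let $\mathbb E_k$ denote expectation given $\mathbf x_0,\mathbf p_0,\xi_0,\dots,\xi_{k-1}$.

**Proposition 1.** We have

$$\mathbb E_k\big[\mathcal H_{k+1}+a\eta\|\mathbf p_{k+1}\|^2+\eta^2\|g_k\|^2\big]\le\mathcal H_k.\tag{6}$$

Moreover, $U(\mathbf x_{k+1})\le U(\mathbf y_k)$, $\;\mathbb EU(\mathbf y_k)\le\frac32\mathbb E\mathcal H_k$, and $\mathbb E\mathcal H_k\le E_0$.

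**Proposition 2.** For every integer $n\ge\ell_0/(a\eta)$,

$$\frac1n\sum_{k<n}\mathbb E\big[T\,I(\mathbf y_k)\big]\le Cd\delta .$$

*Sketch.* The exponential step length makes the exchange of kinetic and potential energy exact in expectation. By Lemma 2(b), the gradient correction expands phase volume at a rate proportional to $I$. The joint entropy of the particles is bounded above because their energy is. The expansion must therefore be offset by the contraction due to $V$ and the friction, which is small. See Appendix B. ∎

Tracking the joint entropy of deterministic particles is the idea of [9], also used in [10, 11]. Here it serves only to bound an error term. The rate comes from the next two subsections.

### 4.2. The Proximal Direction

Set $\tau=a^{-2}$, fix $r$ with $T\le r^2\le\tau$, and put

$$\Lambda=4\sqrt\tau/r\ge4,\qquad\ell=1+\log\Lambda.$$

For a configuration $\mathbf x$, let

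$$\nu=\rho_{\mathbf x}*\gamma_{r^2},\qquad q=\operatorname*{arg\,min}_{q'}\Big\{F(q')+\frac{\mathcal W_2^2(\nu,q')}{2\tau}\Big\}.$$

Let $\nabla\Phi$ be the optimal transport map from $\nu$ to $q$, with $\Phi$ convex. Define

$$R_i(\mathbf x)=(\gamma_{r^2}*\nabla\Phi)(x_i),\qquad w(\mathbf x)=\mathbf x-R(\mathbf x).$$

These objects appear only in the analysis.

**Proposition 3.** The map $\nabla\Phi$ is $\Lambda$-Lipschitz. For any two configurations,

$$\|R(\mathbf x')-R(\mathbf x)\|^2\le\Lambda\,\langle R(\mathbf x')-R(\mathbf x),\mathbf x'-\mathbf x\rangle.\tag{7}$$

**Proposition 4.** Every configuration satisfies $\|w\|^2\le2\tau U+\tau Ldr^2$ and

$$\langle g,w\rangle\ge\frac{\alpha\tau}4U+\frac{\|w\|^2}{8\tau}-C\,\mathrm{Err},\qquad
\mathrm{Err}=\ell\sqrt{dTI}+\frac{\ell d^2T}{r^2}+r^2(I+Ld).\tag{8}$$

*Sketch.* Proposition 3 is a Caffarelli-type estimate for one proximal step. In (8), the interaction tests $\nabla^2\Phi$ against the matrices $\mathsf A_{ij}(x_i-x_j)(x_i-x_j)^\top$. These are positive semidefinite, so the eigenvalues of $\nabla^2\Phi$ may be truncated at $\ell$. The truncated trace still dominates $d+\log\det\nabla^2\Phi$, which yields the entropy difference between $\nu$ and $q$. For this reason the error contains $\log\Lambda$ in place of $\Lambda$. See Appendix C. ∎

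### 4.3. Non-Asymptotic Discrete-Time Convergence

Adding the product of momentum and a transport displacement to the energy follows [1, 2, 3, 18]. We transport to the proximal point $q$ instead of $\pi$, which allows non-convex $V$.

*Proof of Theorem 1.* Choose $r^2=T\sqrt{d/\delta}$. The hypothesis on $\delta$ gives $r^2\ge\ell_0T$ and $a^2r^2\le16\delta^{3/2}\sqrt d\le1$, so $r$ is admissible. Also $\Lambda=4/(ar)\le(\alpha T)^{-1/2}$, so $\ell\le\ell_0$. Since the last term of $\delta$ is at most one, $\ell_0\le1+\log N\le2\log N$. Hence

$$\ell^2\eta^2\le\ell_0T\le r^2.\tag{9}$$

Write $w_k=w(\mathbf y_k)$, $\mathrm{Err}_k=\mathrm{Err}(\mathbf y_k)$ and $s=2\eta^2$.

**Step 1: change of the proximal direction.** Abbreviate $\mathbf p=\mathbf p_{k+1}$ and $\xi=\xi_{k+1}$, and set

$$\mathbf z=\mathbf y_{k+1}-\mathbf y_k=\eta\xi\mathbf p-sg_k,\qquad\mathbf v=R(\mathbf y_{k+1})-R(\mathbf y_k).$$

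Inequality (7) says that $\|\mathbf v-\frac\Lambda2\mathbf z\|\le\frac\Lambda2\|\mathbf z\|$. Therefore

$$-\langle\mathbf p,\mathbf v\rangle\le\frac\Lambda2\big(\|\mathbf p\|\|\mathbf z\|-\langle\mathbf p,\mathbf z\rangle\big)
\le\frac\Lambda2\min\Big\{\frac{s^2\|g_k\|^2}{2\eta\xi},\;2s\|\mathbf p\|\|g_k\|\Big\}.$$

The first bound in the minimum follows by expanding $\|\eta\xi\mathbf p-\mathbf z\|^2$, and the second from the triangle inequality. Use the first when $\xi>1/\Lambda$ and the second otherwise. We have $\mathbb E[\xi^{-1};\xi>1/\Lambda]\le\ell$ and $\mathbb P(\xi\le1/\Lambda)\le1/\Lambda$. Since $w_{k+1}-w_k=\mathbf z-\mathbf v$,

$$\begin{aligned}
\mathbb E_{k+1}\langle\mathbf p,w_{k+1}-w_k\rangle
&\le\eta\|\mathbf p\|^2+2s\|\mathbf p\|\|g_k\|+\Lambda\ell\eta^3\|g_k\|^2\\
&\le2\eta\|\mathbf p\|^2+2\Lambda\ell\eta^3\|g_k\|^2 .
\end{aligned}$$

**Step 2: the cross term.** By (4),

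$$\langle\mathbf p_{k+1},w_{k+1}\rangle-\langle\mathbf p_k,w_k\rangle=-\eta\langle g_k,w_k\rangle-a\eta\langle\mathbf p_{k+1},w_k\rangle+\langle\mathbf p_{k+1},w_{k+1}-w_k\rangle .$$

Apply (8) to the first term and Step 1 to the third. For the second, use $a|\langle\mathbf p,w\rangle|\le\|w\|^2/(8\tau)+2\|\mathbf p\|^2$. The expectation of the left side is then at most

$$\mathbb E\Big[-\frac{\eta\alpha\tau}4U(\mathbf y_k)+4\eta\|\mathbf p_{k+1}\|^2+2\Lambda\ell\eta^3\|g_k\|^2+C\eta\,\mathrm{Err}_k\Big].\tag{10}$$

**Step 3: the Lyapunov function.** Define

$$\overline{\mathcal H}_k=\mathbb E\mathcal H_k+Ldr^2,\qquad\mathcal E_k=\overline{\mathcal H}_k+\frac a8\,\mathbb E\langle\mathbf p_k,w_k\rangle .$$

Propositions 1 and 4 give $\mathbb E\|w_k\|^2\le3\tau\overline{\mathcal H}_k$. Also $\mathbb E\|\mathbf p_k\|^2\le2\overline{\mathcal H}_k$. As $\sqrt6/8<1/3$, it follows that

$$\tfrac23\overline{\mathcal H}_k\le\mathcal E_k\le\tfrac43\overline{\mathcal H}_k .$$

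By (9), $\frac a8\cdot2\Lambda\ell\eta^3=\ell\eta^3/r\le\eta^2$. Combining (6) and (10), and then using $U(\mathbf y_k)\ge U(\mathbf x_{k+1})$, $\alpha\le a^2$ and $Ldr^2\le\mathrm{Err}_k$, we obtain

$$\begin{aligned}
\mathcal E_{k+1}-\mathcal E_k&\le-\frac{a\eta}2\mathbb E\|\mathbf p_{k+1}\|^2-\frac{\alpha\eta}{32a}\mathbb EU(\mathbf y_k)+Ca\eta\,\mathbb E\,\mathrm{Err}_k\\
&\le-\frac{3\alpha\eta}{128a}\mathcal E_{k+1}+Ca\eta\,\mathbb E\,\mathrm{Err}_k .
\end{aligned}$$

Let $\theta=\alpha\eta/(50a)$. Since $\alpha\eta/a\le1$, we have $e^\theta\le1+3\alpha\eta/(128a)$. Iterating gives

$$\mathbb E\mathcal H_k\le2E_0e^{-\theta k}+Ldr^2+Ca\eta\sum_{j<k}\mathbb E\,\mathrm{Err}_j .\tag{11}$$

**Step 4: the accumulated error.** Let $n=\lceil\ell_0/\theta\rceil$. Then $\ell_0\le a\eta n\le C\chi\ell_0$. Proposition 2, Jensen's inequality and the choice of $r$ give

$$\frac1n\sum_{j<n}\mathbb E\,\mathrm{Err}_j\le C\ell_0d^{3/2}\sqrt\delta,\qquad Ldr^2\le d^{3/2}\sqrt\delta .$$

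Thus (11) yields $\mathbb E\mathcal H_k\le B_k$ for $k\le n$. For $k>n$, use $\mathbb E\mathcal H_k\le\mathbb E\mathcal H_n$ and $E_0e^{-\theta n}\le\alpha T\le\delta$, enlarging $C$. Lemma 1(b) now gives (5).

By (6), $\mathcal H_k$ is a nonnegative supermartingale, and its maximal inequality gives the simultaneous bound. Summing (6) shows that $\sum_k(\|\mathbf p_k\|^2+\|g_k\|^2)$ has finite expectation, which gives the last assertion. ∎

*Proof of Corollary 1.* For a constant $c\in(0,1/e)$, take

$$\delta_*=\frac{c\,\varepsilon^2}{\chi^2d^3l^4},\qquad T=\min\Big\{\frac{\delta_*}L,\frac{\delta_*^2}{\alpha\chi dl}\Big\},\qquad N=\Big\lceil\Big(\frac{E_0}{\alpha T\delta_*}\Big)^{(d+2)/2}\Big\rceil .$$

Since $\chi\le2\kappa$, both $\ell_0$ and $(\log N)/d$ are at most $Cl\log(1/c)$. Consequently $\delta\le C\delta_*\sqrt{\log(1/c)}$. For a small universal $c$, Theorem 1 applies and the second term of (5) is at most $\varepsilon/2$. The first term is at most $\varepsilon/2$ once $k\ge Cl\sqrt{\chi\log N/(\alpha T)}$. ∎

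### 4.4. Comparison with Kinetic Langevin Diffusion

In the time variable $t=k\eta$, the rate in (5) is $\alpha/(200\sqrt{\alpha+K})$. It does not depend on $d$, $N$ or $T$. Its order equals that of the $L^2$ rate for kinetic Langevin diffusion in [19] and, when $K=0$, of the sharp entropy rate in [18]. The particles thus achieve the kinetic Langevin rate without Brownian motion, up to the error floor.

The next proposition records two limits on improvement. Part (a) is the classical Chebyshev argument.

**Proposition 5.**

(a) Consider a scheme whose evaluation points and outputs have the form $\mathbf x_0+b\,\mathbf p_0-\sum_jc_jg(\mathbf y_j)$, where the sum runs over earlier evaluation points. Suppose that the scalar coefficients have a fixed joint law with finite moments, independent of the initial data. For each $k$ there is $\lambda\in[\alpha,L]$ such that, for $\pi=\mathcal N(0,\lambda^{-1}\mathrm{Id})$ and every $x_\circ$, the output $\mathbf x$ after $k$ evaluations satisfies

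$$\mathbb EF(\rho_{\mathbf x}*\gamma_T)\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\big(V(x_\circ)-\inf V\big).$$

(b) If $\pi=\mathcal N(0,\mathrm{Id})$ and $F(\rho_{\mathbf x}*\gamma_T)\le1$, then $N\ge e^{-1}(eT)^{-d/2}$.

*Proof.* (a) Since $\mathsf A$ is symmetric, the average of the $g_i$ is $\lambda$ times the average position. The expected average output is therefore $Q(\lambda)x_\circ$, for a polynomial $Q$ of degree at most $k$ with $Q(0)=1$. We have $F(\nu)\ge\frac\lambda2|\int x\,d\nu|^2$. Moreover, $\max_{[\alpha,L]}|Q|\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k$ by the extremal property of Chebyshev polynomials. Jensen's inequality completes the proof.

(b) The entropy bound for mixtures gives $F(\rho*\gamma_T)\ge H(\gamma_T)-\log N+\inf V=-\frac d2\log(eT)-\log N$. ∎

Without momentum, a constant step-size $h\le2/L$ gives $Q(\alpha)=(1-h\alpha)^k$, so order $\kappa$ iterations are necessary. Corollary 1 therefore separates the accelerated method from its first-order counterpart.

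## 5. Discussion

We have shown that a noise-free system of finitely many particles can realize the acceleration predicted by (1), globally and for non-Gaussian targets. The proof does not pass through a mean-field limit, and it needs no regularity theory for (1). The gradient correction plays an essential role. Without it, the Jacobian determinant of the update is constant and carries no information about clustering.

The theorem concerns Algorithm 1 with exact solutions of (3). We do not know whether the original ARWP method, whose force is not a gradient, satisfies a similar bound. The powers of $d$ and $1/\varepsilon$ in Corollary 1 are unlikely to be sharp. Finally, the result bounds iterations. Because $N$ is exponential in $d$, it does not give a total cost competitive with Markov chain methods in high dimension.

## Appendix A. Properties of the self-consistent proximal

### A.1. Existence and moment identities

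For $f\in\mathbb R^N$, let

$$\Theta(f,\mathbf x)=\frac1{N^2}\sum_{i,j}e^{f_i+f_j}\gamma_{2T}(x_i-x_j)-\frac2N\sum_if_i .$$

This function is convex in $f$. The terms $i=j$ make it coercive, with positive definite Hessian. Its critical point equation is (3) with $Z_i=e^{-f_i}$. Hence the $Z_i$ exist, are unique, and are smooth by the implicit function theorem. Moreover, $\min_f\Theta=1+S$.

Put $Z=\gamma_T*\psi$ and $\phi=2\log Z$, so that $Z(x_i)=Z_i$. Let $(X,X',M)$ have the law

$$\gamma_T(z-x)\,\gamma_T(z-x')\,\frac{\rho(dx)\,\rho(dx')}{Z(x)Z(x')}\,dz .$$

Then $(X,X')$ has the law $\frac1N\sum_{i,j}\mathsf A_{ij}\delta_{(x_i,x_j)}$, with both marginals equal to $\rho$. The variable $M$ has density $u$. Given $M$, the variables $X$ and $X'$ are independent and identically distributed. Given $X=x$, the density of $M$ is $\gamma_T(\cdot-x)\psi/Z(x)$.

Differentiating the two representations $Z=\gamma_{2T}*(\rho/Z)=\gamma_T*\psi$ gives

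$$\nabla\phi(X)=\tfrac1T\,\mathbb E[X'-X\mid X]=\mathbb E[\nabla\log u(M)\mid X],\tag{12}$$

$$\nabla^2\phi(X)=\frac{\mathrm{Cov}(X'\mid X)}{2T^2}-\frac{\mathrm{Id}}T=\frac{2\,\mathrm{Cov}(M\mid X)}{T^2}-\frac{2\,\mathrm{Id}}T=\frac{\mathrm{Cov}(M,\nabla\log u(M)\mid X)}T.\tag{13}$$

Differentiating $\psi=\gamma_T*(\rho/Z)$ and using $I=4\int|\nabla\psi|^2$ gives

$$\mathbb E[X-M\mid M]=\tfrac T2\nabla\log u(M),\qquad\mathbb E|X-M|^2=dT+T^2\!\int\psi\Delta\psi=dT-\tfrac14T^2I.\tag{14}$$

Let $\zeta=X-X'$. Conditional independence and (14) yield the first identity below. The trace of (13) then yields the second, and (12) yields the inequality:

$$\mathbb E|\zeta|^2=2dT-T^2I,\qquad\mathbb E\Delta\phi(X)=-\tfrac12I-\tfrac12\mathbb E|\nabla\phi(X)|^2,\qquad\mathbb E|\nabla\phi(X)|^2\le I.\tag{15}$$

Let $v$ be a unit eigenvector of $\nabla^2\phi(X)$, with eigenvalue $\lambda$. The last two expressions in (13) and the Cauchy–Schwarz inequality give

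$$\lambda^2\le\frac{1+T\lambda/2}T\,\mathbb E\big[(v\cdot\nabla\log u(M))^2\mid X\big].\tag{16}$$

Finally, $e^{|z|^2/(8T)}\gamma_{2T}(z)=2^{d/2}\gamma_{4T}(z)$, so

$$\mathbb Ee^{|\zeta|^2/(8T)}=2^{d/2}\|\gamma_T*\psi\|_{L^2}^2\le2^{d/2}.$$

Thus $\mathbb P(|\zeta|^2/(8T)>d/2+t)\le e^{-t}$, and

$$\mathbb E|\zeta|^4\le Cd^2T^2.\tag{17}$$

### A.2. Proof of Lemma 1

(a) Differentiating $\Theta$ in $\mathbf x$ at the minimizing $f$ gives

$$N\nabla_{x_i}S=\frac1T\sum_j\mathsf A_{ij}(x_j-x_i)=\nabla\phi(x_i).$$

(b) The choice $f_i=-\frac12\log\gamma_{2T}(0)$ gives the upper bound. For the lower bound, let $Y=X+\sqrt TG$, where $G$ is an independent standard Gaussian. Its density is $\nu_T=\rho*\gamma_T$, and $\psi(Y)=\nu_T(Y)\,\mathbb E[1/Z(X)\mid Y]$. By Jensen's inequality,

$$0=\log\int\psi^2=\log\mathbb E\big[\nu_T(Y)\,\mathbb E[1/Z(X)\mid Y]^2\big]\ge H(\nu_T)-S .$$

Since $\int V\nu_T\le\int V\,d\rho+LdT/2$, we obtain $F(\nu_T)\le U$.

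(c) The quantity $\mathbb E\log(\psi(M)/Z(X))=\frac12(H(u)-S)$ is the average KL divergence of the law of $M$ given $X$ from $\gamma_T(\cdot-X)$. Hence $S\le H(u)$.

Let $\tilde u=u*\gamma_{r^2}$. De Bruijn's identity and the monotonicity of Fisher information along the heat flow give $H(u)\le H(\tilde u)+r^2I/2$.

The function $f=\gamma_{r^2}*\log\tilde u$ satisfies $\nabla^2f\succeq-r^{-2}\mathrm{Id}$, because $\log\tilde u$ does. Gibbs' inequality, Taylor expansion at $M$ and (14) give

$$H(\rho*\gamma_{r^2})\ge\mathbb Ef(X)\ge\mathbb Ef(M)+\frac T2\int\nabla f\cdot\nabla u-\frac{dT}{2r^2}.$$

Here $\mathbb Ef(M)=H(\tilde u)$ and $\int\nabla f\cdot\nabla u=\int|\nabla\tilde u|^2/\tilde u\ge0$. Combining the three bounds proves (c). ∎

### A.3. Proof of Lemma 2

The Hessian of a partial minimum is a Schur complement. Applied to $N\Theta$, this gives

$$v^\top\mathsf Hv=\min_{t\in\mathbb R^N}\sum_{i,j}\mathsf A_{ij}\Big[\Big(t_i+t_j-\frac{(x_i-x_j)\cdot(v_i-v_j)}{2T}\Big)^2-\frac{|v_i-v_j|^2}{2T}\Big].\tag{18}$$

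We also have

$$\mathsf A_{ij}=\sqrt{\mathsf A_{ii}\mathsf A_{jj}}\;e^{-|x_i-x_j|^2/(4T)}\le e^{-|x_i-x_j|^2/(4T)}.\tag{19}$$

(a) Dropping the square in (18) gives the lower bound. By (19),

$$\sum_j\mathsf A_{ij}|x_i-x_j|^2\le-4T\sum_j\mathsf A_{ij}\log\mathsf A_{ij}\le4T\log N.$$

Taking $t=0$ in (18) and using $|v_i-v_j|^2\le2|v_i|^2+2|v_j|^2$ gives the upper bound.

(b) In (18), take $v$ and $t$ supported on one index $i$, with $|v_i|=1$ and $t_i=-\frac12v_i\cdot\nabla\phi(x_i)$. The sum becomes

$$2\sum_j\mathsf A_{ij}\Big[\Big(t_i-\frac{(x_i-x_j)\cdot v_i}{2T}\Big)^2-\frac1{2T}\Big]+\mathsf A_{ii}\Big(2t_i^2+\frac1T\Big).$$

By (12) and (13), its first part equals $v_i^\top\nabla^2\phi(x_i)v_i$. Let $\mathsf D$ be the block diagonal matrix with blocks $\nabla^2\phi(x_i)$. Summing over $i$ and an orthonormal basis, and using $\mathsf A_{ii}\le1$, we get

$$\frac1N\operatorname{Tr}(\mathsf H-\mathsf D)\le\frac12\mathbb E|\nabla\phi(X)|^2+\frac{d\vartheta}T.\tag{20}$$

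Together with (15), this proves (b).

(c) We first show that $\mathsf D\preceq\mathsf H$. Let $\mathbf x'$ be another configuration, with corresponding $\rho',Z',\psi'$. The Jensen and Cauchy–Schwarz inequalities give

$$S(\mathbf x')-\int\phi\,d\rho'=-2\int\log\frac Z{Z'}\,d\rho'\ge-2\log\int\psi\psi'\ge0.$$

Equality holds at $\mathbf x'=\mathbf x$. Differentiating twice there proves the claim.

In particular, the eigenvalues in (16) are at most $4\log N/T$. Summing (16) over an eigenbasis gives $\frac1N\operatorname{Tr}(\mathsf D^2)\le3I\log N/T$. Since $\mathsf H-\mathsf D\succeq0$,

$$\operatorname{Tr}(\mathsf H^2)-\operatorname{Tr}(\mathsf D^2)=\operatorname{Tr}\big[(\mathsf H-\mathsf D)(\mathsf H+\mathsf D)\big]\le\frac{8\log N}T\operatorname{Tr}(\mathsf H-\mathsf D).$$

Now (20) and the inequality in (15) prove (c).

(d) Let $J$ index the particles in a ball of radius $\sqrt T$, and put $v_i=\sqrt{\mathsf A_{ii}}\,\mathbf 1_{i\in J}$. A doubly stochastic matrix has operator norm one, so (19) gives

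$$e^{-1}\Big(\sum_{i\in J}\mathsf A_{ii}\Big)^2\le v^\top\mathsf Av\le\sum_{i\in J}\mathsf A_{ii}.$$

Thus $\sum_{i\in J}\mathsf A_{ii}\le e$.

Let $n=N^{1/(d+2)}$. If $n\le3$, the claim follows from $\vartheta\le1$. Otherwise, the ball of radius $n\sqrt T/3$ about $\bar x$ is covered by at most $(1+2n/3)^d\le n^d$ balls of radius $\sqrt T$. The fraction of particles outside it is at most $9m/(n^2T)$. Therefore $\vartheta\le(e+9m/T)n^{-2}$. ∎

## Appendix B. Energy and volume estimates

Recall that $s=2\eta^2=T/(64\log N)$. The Jacobian of $g$ is $\nabla g=\operatorname{diag}(\nabla^2V(x_i))+\mathsf H$. Lemma 2(a) and $LT\le1$ give

$$s\|\nabla g\|_{\rm op}\le\tfrac12.\tag{21}$$

In particular, $g$ is globally Lipschitz and all iterates have finite moments.

### B.1. Proof of Proposition 1

For $\xi\sim\mathrm{Exp}(1)$, integration by parts gives $\mathbb Ef(\xi)=f(0)+\mathbb Ef'(\xi)$. Hence

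$$\mathbb E_kU(\mathbf y_k)=U(\mathbf x_k)+\eta\,\mathbb E_k\langle g_k,\mathbf p_k\rangle.\tag{22}$$

By (21) and (4),

$$U(\mathbf x_{k+1})\le U(\mathbf y_k)-\tfrac32\eta^2\|g_k\|^2,$$

$$\tfrac12(1+a\eta)^2\|\mathbf p_{k+1}\|^2=\tfrac12\|\mathbf p_k\|^2-\eta\langle g_k,\mathbf p_k\rangle+\tfrac12\eta^2\|g_k\|^2 .$$

Adding these three relations proves (6). As $\mathcal H_{k+1}\ge0$, it also gives $\eta^2\mathbb E_k\|g_k\|^2\le\mathcal H_k$. Young's inequality in (22) then yields $\mathbb E_kU(\mathbf y_k)\le\frac32\mathcal H_k$.

It remains to bound $\mathbb E\mathcal H_0$. The expected potential of each particle is at most $V(x_\circ)+d/2$, and the expected kinetic energy is $d/2$. Gaussians maximize differential entropy under a covariance bound, so $\inf V\le-H(\pi)\le-H(\gamma_{1/\alpha})$. With Lemma 1(b), this gives

$$\mathbb E\mathcal H_0\le V(x_\circ)-\inf V+\frac{3d}2+\frac d2\log\frac e{2\alpha T}\le E_0 .\qquad∎$$

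### B.2. Proof of Proposition 2

Talagrand's inequality and Lemma 1(b) imply

$$m(\mathbf x)\le2\mathcal W_2^2(\rho*\gamma_T,\pi)+2d/\alpha\le(4U(\mathbf x)+2d)/\alpha.$$

Proposition 1 and Lemma 2(d) therefore give

$$\mathbb Em(\mathbf x_k),\ \mathbb Em(\mathbf y_k)\le\frac{7E_0}\alpha,\qquad\mathbb E\|\mathbf p_k\|^2\le2E_0,\qquad\mathbb E\vartheta(\mathbf y_k)\le72\,\delta.\tag{23}$$

For $|t|\le\frac12$ we have $\log(1-t)\ge-t-t^2$. Using (21) and Lemma 2(b,c),

$$\begin{aligned}
\frac1N\log\det(\mathrm{Id}-s\nabla g)
&\ge s\Big(\frac I2-dL-\frac{d\vartheta}T\Big)-2s^2dL^2-\frac s{32}\Big(7I+\frac{8d\vartheta}T\Big)\\
&\ge s\Big(\frac I4-2dL-\frac{2d\vartheta}T\Big).
\end{aligned}\tag{24}$$

Condition on the whole sequence $(\xi_k)$. By (21), the map $(\mathbf x_k,\mathbf p_k)\mapsto(\mathbf x_{k+1},\mathbf p_{k+1})$ is then a $\mathcal C^1$ diffeomorphism of $\mathbb R^{2Nd}$. It is a shear followed by a block triangular map, and its Jacobian determinant is

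$$(1+a\eta)^{-Nd}\det\big(\mathrm{Id}-s\nabla g(\mathbf y_k)\big).$$

Let $\mathsf h_k$ be $1/N$ times the differential entropy of $(\mathbf x_k,\mathbf p_k)$ given the step lengths, averaged over them. The change of variables formula, (23) and (24) give

$$\mathsf h_{k+1}-\mathsf h_k\ge\frac s4\,\mathbb EI(\mathbf y_k)-\frac{Csd\delta}T-da\eta .$$

On the other hand, the Gaussian entropy bound, Jensen's inequality and (23) give

$$\mathsf h_n-\mathsf h_0\le\frac d2\log\frac{7LE_0}{\alpha d}+\frac d2\log\frac{2E_0}d\le2d\ell_0 .$$

Summing over $k<n$ and multiplying by $4T/(sdn)$, we find

$$\frac T{dn}\sum_{k<n}\mathbb EI(\mathbf y_k)\le C\delta+256\log N\,\Big(a\eta+\frac{2\ell_0}n\Big).$$

Since $\ell_0/n\le a\eta$ and $a\eta\log N\le\delta$, the proposition follows. ∎

## Appendix C. Estimates for the proximal direction

We use two facts from [20, §4], in which Hessians of convex functions are taken almost everywhere in the sense of Aleksandrov.

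- If the gradient of a convex function $\Phi$ pushes a density $\nu$ to a density $q$, then $\nu=q(\nabla\Phi)\det\nabla^2\Phi$ holds $\nu$-almost everywhere. This is the Monge–Ampère equation.
- If $\Psi$ is finite and convex and $f\ge0$ is Borel, then $\int f(\nabla\Psi)\det\nabla^2\Psi\le\int f$.

### C.1. Optimality conditions

The minimizer $q$ exists by the direct method and is unique by strict convexity of $F$. Since $\nu>0$ everywhere, $\Phi$ is finite on $\mathbb R^d$. Let $\Phi^*$ be its Legendre transform. Perturbing $q$ by smooth compactly supported displacements, as in [21], gives

$$\nabla q=-q\nabla V+\tau^{-1}q\,(\nabla\Phi^*-y)$$

in the sense of distributions. In particular, $q\in W^{1,1}_{\rm loc}$.

The interior $O$ of $\{\Phi^*<\infty\}$ is convex and has full $q$-measure, and $\Phi^*$ is locally Lipschitz on it. After adding a constant to $\Phi$, we therefore have on $O$

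$$\log q(y)=-V(y)+\tau^{-1}\big(\Phi^*(y)-|y|^2/2\big).\tag{25}$$

Since $\Phi^*\ge-\Phi(0)$, on each ball $q$ is bounded below by some $c>0$ inside $O$ and vanishes outside $O$. Thus $c\mathbf 1_O=\min(q,c)$ lies in $W^{1,1}$ of the ball, and must be constant. Hence $O=\mathbb R^d$.

Write $\mathcal W=\mathcal W_2(\nu,q)$. Minimality gives $F(\nu)-F(q)\ge\mathcal W^2/(2\tau)$. The log-Sobolev inequality and (25) give

$$F(q)\le\frac{\mathcal W^2}{2\alpha\tau^2}\le\frac{F(\nu)-F(q)}{\alpha\tau}.$$

As $\alpha\tau\le1$, we conclude that

$$F(\nu)-F(q)\ge\max\Big\{\frac{\mathcal W^2}{2\tau},\ \frac{\alpha\tau}2F(\nu)\Big\}.\tag{26}$$

### C.2. Proof of Proposition 3

We combine Caffarelli's second differences [22] with the Aleksandrov comparison used in [23]. Related Hessian estimates for proximal steps appear in [24].

**The Lipschitz bound.** Fix $h\ne0$ and define

$$\Psi(x)=\tfrac12\big(\Phi(x+h)+\Phi(x-h)\big)-\tfrac\Lambda2|h|^2,\qquad\Omega=\{\Psi>\Phi\},\qquad\Gamma=\{\Phi^*>\Psi^*\}.$$

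It suffices to show that the open set $\Omega$ is empty, because a convex function whose second differences are at most $\Lambda|h|^2$ has a $\Lambda$-Lipschitz gradient.

At points of differentiability, the Fenchel–Young inequality shows that $x\in\Omega$ implies $\nabla\Psi(x)\in\Gamma$. It also shows that $\nabla\Phi(x)\in\Gamma$ implies $x\in\Omega$. Hence

$$\nu(\Omega)\ge q(\Gamma)\ge\int_\Omega q(\nabla\Psi)\det\nabla^2\Psi.\tag{27}$$

For almost every $x\in\Omega$, write $\nabla\Phi(x\pm h)=y\pm v$, where $y=\nabla\Psi(x)$. Convexity gives

$$h\cdot v\ge\tfrac12\big(\Phi(x+h)+\Phi(x-h)\big)-\Phi(x)>\tfrac\Lambda2|h|^2,$$

so $|v|>\Lambda|h|/2$. The equality case of the Fenchel–Young inequality gives

$$\Phi^*(y)>\Psi^*(y)=\tfrac12\big(\Phi^*(y+v)+\Phi^*(y-v)\big)-h\cdot v+\tfrac\Lambda2|h|^2 .$$

Now use (25), $K\tau\le\frac12$, $h\cdot v\le|v|^2/8+2|h|^2$ and $\Lambda\ge4$ to obtain

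$$\log\frac{q(y)}{\sqrt{q(y+v)\,q(y-v)}}>\frac1\tau\Big(\frac{|v|^2}4-h\cdot v+\frac\Lambda2|h|^2\Big)\ge\frac{|v|^2}{8\tau}\ge\frac{|h|^2}{2r^2}.$$

The concavity of $\log\det$ and the Monge–Ampère equation then give

$$q(\nabla\Psi(x))\det\nabla^2\Psi(x)>e^{|h|^2/(2r^2)}\sqrt{\nu(x+h)\,\nu(x-h)}\ge\nu(x).$$

The last inequality holds because $\log\nu+|x|^2/(2r^2)$ is convex. This contradicts (27) unless $\Omega$ is empty.

**Proof of (7).** Normalize $\Phi$ by (25), and let $\mathcal G(\mathbf x)=\int\Phi\,d\nu$. Use primes for the objects attached to $\mathbf x'$. Let $Y=x_\iota+rG$ and $Y'=x'_\iota+rG$, where $\iota$ is a uniform index and $G$ is an independent standard Gaussian. For every $z$, the Fenchel–Young inequality gives

$$\Phi'(z)\ge\Phi(Y)+(z-Y)\cdot\nabla\Phi(Y)+(\Phi^*-\Phi'^*)(\nabla\Phi(Y)).$$

By (25), the last term has expectation $\tau\,\mathrm D_{\rm KL}(q\|q')\ge0$. Taking $z=Y'$ gives

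$$\mathcal G(\mathbf x')\ge\mathcal G(\mathbf x)+\langle R(\mathbf x),\mathbf x'-\mathbf x\rangle.$$

Taking $z=Y$ gives $\mathcal G(\mathbf x)\le\int\Phi'd\nu$. Exchanging the two configurations and using the Lipschitz bound,

$$\mathcal G(\mathbf x')\le\int\Phi\,d\nu'\le\mathcal G(\mathbf x)+\langle R(\mathbf x),\mathbf x'-\mathbf x\rangle+\tfrac\Lambda2\|\mathbf x'-\mathbf x\|^2 .$$

Thus $\mathcal G$ is convex and $\Lambda$-smooth, with gradient $R$. Inequality (7) is the standard co-coercivity of such a gradient. ∎

### C.3. Proof of Proposition 4

Take $X,X',\zeta$ from Appendix A, and let $Y=X+rG$. Then $w_i=\mathbb E[Y-\nabla\Phi(Y)\mid X=x_i]$, so $\|w\|\le\mathcal W$. Since $r^2\ge T$, we have $H(\nu)\le H(\rho*\gamma_T)$. Lemma 1(b,c) and the bound $|\int V\nu-\int V\,d\rho|\le Ldr^2/2$ therefore give

$$U-C\,\mathrm{Err}\le F(\nu)\le U+Ldr^2/2.\tag{28}$$

Together with (26), this proves the bound on $\|w\|^2$.

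**The potential term.** Semiconvexity of $V$ and $\mathbb E|X-\nabla\Phi(Y)|^2\le2\mathcal W^2+2dr^2$ give

$$\begin{aligned}
\frac1N\sum_i\nabla V(x_i)\cdot w_i&=\mathbb E\big[\nabla V(X)\cdot(X-\nabla\Phi(Y))\big]\\
&\ge\int V\nu-\int Vq-K\mathcal W^2-\tfrac32Ldr^2.
\end{aligned}\tag{29}$$

**The interaction term.** By (12) and the symmetry of $(X,X')$,

$$\frac1N\sum_i\nabla\phi(x_i)\cdot w_i=-\frac{\mathbb E|\zeta|^2}{2T}+\frac1{2T}\,\mathbb E\int_0^1\zeta^\top(\gamma_{r^2}*\nabla^2\Phi)(X'+t\zeta)\,\zeta\,dt.\tag{30}$$

The first term on the right is at least $-d$ by (15).

Let $B(y)$ be obtained from $\nabla^2\Phi(y)$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,\ell)$, and let $\bar B=\gamma_{r^2}*B$. Replacing $\gamma_{r^2}*\nabla^2\Phi$ by $\bar B$ can only decrease (30).

Since $0\preceq B\preceq\ell\,\mathrm{Id}$, differentiating the Gaussian twice shows that $t\mapsto\zeta^\top\bar B(X'+t\zeta)\zeta$ has second derivative at most $2\ell|\zeta|^4/r^2$ in absolute value. By the trapezoidal rule, symmetry and (17), the last term of (30) is at least

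$$\frac1{2T}\,\mathbb E\big[\zeta^\top\bar B(X)\zeta\big]-\frac{C\ell d^2T}{r^2}.$$

By (13),

$$\mathbb E[\zeta\zeta^\top\mid X]\succeq\mathrm{Cov}(X'\mid X)=2T\big(\mathrm{Id}+T\nabla^2\phi(X)\big).$$

By (16), the sum of the squares of the negative eigenvalues of $\nabla^2\phi(X)$ has expectation at most $I/T$. The sum of their absolute values therefore has expectation at most $\sqrt{dI/T}$. It follows that

$$\frac1{2T}\,\mathbb E\big[\zeta^\top\bar B(X)\zeta\big]\ge\mathbb E\operatorname{Tr}\bar B(X)-\ell\sqrt{dTI}.$$

For $0<\lambda\le\Lambda$, we have $\min(\lambda,\ell)\ge1+\log\lambda$. Proposition 3 and the Monge–Ampère equation thus give

$$\mathbb E\operatorname{Tr}\bar B(X)=\int\operatorname{Tr}B\,d\nu\ge d+\int\log\det\nabla^2\Phi\,d\nu=d+H(\nu)-H(q).$$

So (30) is at least $H(\nu)-H(q)-C\,\mathrm{Err}$.

**Conclusion.** Add (29), and use the average of the two bounds in (26):

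$$\langle g,w\rangle\ge F(\nu)-F(q)-K\mathcal W^2-C\,\mathrm{Err}\ge\frac{\alpha\tau}4F(\nu)+\Big(\frac1{4\tau}-K\Big)\mathcal W^2-C\,\mathrm{Err}.$$

Since $K\le1/(8\tau)$ and $\|w\|\le\mathcal W$, inequality (28) gives (8). ∎
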